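# Tight Regret Bounds for Batch Neural Thompson Sampling at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-then-optimize batch neural Thompson sampling (STO-BNTS and its linearized form, STO-BNTS-Linear) performs *Bayesian optimization* with a *neural network* surrogate. For an objective drawn from the Gaussian process of the *neural tangent kernel* (NTK) on the sphere in $\mathbb R^d$, the known regret bound of STO-BNTS-Linear with $T$ queries, batch size $B$ and width $m$ is $\widetilde O(T^{1-1/(2d)}+B^d+T^3m^{-1/8})$. For fixed dimension and depth, we improve it to
$$\widetilde O\big(\sqrt T+B+T/\sqrt m\big)$$
and show that each term is necessary up to logarithmic factors. The bound holds with high probability, on any finite set of nonzero points of the unit ball, and without an initialization stage. For $B\le\sqrt T$, width $\widetilde O(T)$ gives regret $\widetilde O(\sqrt T)$; the remaining regimes are covered by adding noise to the observations. We also bound the regret of the nonlinear STO-BNTS at finite width, which had been left open.

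## 1 Introduction

*Bayesian optimization* (BO) searches for the maximum of a costly function by fitting a surrogate, usually a *Gaussian process* (GP), to noisy evaluations [17]. *Neural networks* (NNs) are a flexible alternative, and the NTK [12] makes them amenable to analysis [23]. Dai, Shu, Low and Jaillet [7] proposed two batch *Thompson sampling* (TS) algorithms of this kind, STO-BNTS and STO-BNTS-Linear.

Their main theorem concerns an objective drawn from the NTK prior. It bounds the regret at infinite width by $\widetilde O(e^{C_B}\sqrt{T}(1+\sqrt{\gamma_T}))$, where $\gamma_T$ is the maximum information gain and $C_B$ bounds the information in the pending queries. On the sphere, after about $B^d$ exploratory queries, this is $\widetilde O(T^{1-1/(2d)}+B^d)$. At width $m$, they add a term $\widetilde O(T^3m^{-1/8})$ for STO-BNTS-Linear and take $m=\Omega(T^{24})$.

Two questions remain. Firstly, what is the correct rate? Later $\widetilde O(\sqrt T)$ bounds in general dimension [11, 18] need sample paths that are smooth near the maximizer, whereas NTK sample paths are as rough as Brownian motion. Secondly, how wide must the NN be to reach that rate? A finite NN does not sample from the true posterior, and its error enters through all $T$ adaptively chosen observations.

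We answer both questions. At every accuracy, the near-optimal inputs lie in polylogarithmically many small regions, and TS concentrates its queries there. On such queries, a $1/2$-Hölder function behaves like a function of polylogarithmic norm in the *reproducing kernel Hilbert space* (RKHS). We show that the error of the empirical NTK is such a Hölder function, with constant $\widetilde O(m^{-1/2})$. Thus concentrated queries make the next sample accurate, and accurate samples keep the queries concentrated.

Our contributions are:

- At infinite width, both algorithms have regret $\widetilde O(\sqrt T+B)$ (Theorem 1).
- STO-BNTS-Linear keeps this bound at width $\widetilde O(T+B^2)$. With added noise, it achieves $\widetilde O(\sqrt T+B+T/\sqrt m)$ at every width (Theorem 2, our main result).
- STO-BNTS keeps the infinite-width bound at width $\widetilde O(T^{10})$ (Theorem 3).
- No algorithm avoids the terms $\sqrt T$ and $B$, and no maximizer of a linear model in the neural tangent features avoids $T/\sqrt m$ (Theorem 4).

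## 2 Background

**Neural Networks and Neural Tangent Kernel.** We use the ReLU network of [2], with $L\ge2$ hidden layers of width $m$:
$$g^0(x)=x,\qquad g^l(x)=\sqrt{2/m}\,\mathrm{ReLU}(W^lg^{l-1}(x)),\qquad F(x;\theta)=W^{L+1}g^L(x).$$
We write $\theta\sim\mathrm{init}$ when all weights are independent standard Gaussians, and set $\mathrm{ReLU}'(0)=0$. The *empirical NTK* is $\widetilde\Theta(x,z)=\langle\nabla_\theta F(x;\theta),\nabla_\theta F(z;\theta)\rangle$ with $\theta\sim\mathrm{init}$. For unit vectors at angle $\alpha_0$, its infinite-width limit is
$$\Theta=\sum_{l=0}^{L}\cos\alpha_l\prod_{j=l}^{L-1}\Big(1-\frac{\alpha_j}\pi\Big),\qquad \alpha_l=\varphi(\alpha_{l-1}),\qquad \cos\varphi(\alpha)=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}\pi.\tag{1}$$
Let $|x|$ be the Euclidean norm and $\bar x=x/|x|$. Both kernels are homogeneous; for example, $\Theta(x,z)=|x||z|\Theta(\bar x,\bar z)$.

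**Problem Setting.** The domain $\mathcal X$ is a finite subset of $\{x\in\mathbb R^d:0<|x|\le1\}$, with $d\ge2$, and $\bar{\mathcal X}=\{\bar x:x\in\mathcal X\}$. The objective is $f\sim\mathcal{GP}(0,\Theta)$, with maximizer $x^*$ and gaps $\Delta(x)=f(x^*)-f(x)$. Query $x_t$ returns $y_t=f(x_t)+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

As in the proofs of [7], $t$ counts queries. When $x_t$ is chosen, the first $\mathrm{fb}[t]$ observations are available, where $\mathrm{fb}[t]$ is deterministic, $t-B\le\mathrm{fb}[t]<t$, and $B\le T$. With $n=\mathrm{fb}[t]$, $K_n=(\Theta(x_i,x_j))_{i,j\le n}$ and $k_n(x)=(\Theta(x,x_i))_{i\le n}$, the posterior mean and variance are
$$\mu_t(x)=w^\top y_{1:n},\qquad\sigma_t^2(x)=\Theta(x,x)-w^\top k_n(x),\qquad w=(K_n+\sigma^2I)^{-1}k_n(x).$$
A tilde marks the same quantities computed from $\widetilde\Theta$.

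Constants $C,c>0$ depend only on $d$ and $L$, and may change between occurrences. For $\delta\in(0,1)$ and a large constant $C_0$, put
$$\lambda=C_0\log\big(2T|\mathcal X|(1+\sigma^{-1})/\delta\big).$$

## 3 Sample-Then-Optimize Batch Neural Thompson Sampling

Let $\beta_t=2\log(\pi^2t^2|\mathcal X|/(3\delta))$, as in [7, Theorem 1]. For each query, both algorithms draw fresh, independent $\theta_0,\theta_0'\sim\mathrm{init}$ and $\xi_1,\dots,\xi_n\sim\mathcal N(0,\sigma^2)$. They differ in the model $G$.

**STO-BNTS** sets the last layer of $\theta_0'$ to zero and uses $G(x;\theta)=F(x;\theta)+\langle\nabla_\theta F(x;\theta_0),\theta_0'\rangle$.

**STO-BNTS-Linear** uses $G(x;\theta)=\langle\nabla_\theta F(x;\theta_0'),\theta\rangle$.

Both take a minimizer $\theta_t$ of
$$\mathcal L(\theta)=\sum_{i\le n}\big(y_i/\beta_t+\xi_i-G(x_i;\theta)\big)^2+\sigma^2|\theta-\theta_0|^2.\tag{2}$$
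The query $x_t$ maximizes the acquisition function $f_t=\beta_tG(\cdot\,;\theta_t)$. Ties go to the first maximizer in a fixed ordering of $\mathcal X$.

For STO-BNTS-Linear with feature matrix $\Phi$,
$$\theta_t=(\Phi^\top\Phi+\sigma^2I)^{-1}\big(\Phi^\top(y_{1:n}/\beta_t+\xi)+\sigma^2\theta_0\big).$$
Given the data and features, its covariance is $\sigma^2(\Phi^\top\Phi+\sigma^2I)^{-1}$, so $f_t(x)\sim\mathcal N(\widetilde\mu_t(x),\beta_t^2\widetilde\sigma_t^2(x))$. As in [7], *infinite width* means for both algorithms that $f_t$ is drawn from the exact posterior with its covariance multiplied by $\beta_t^2$.

The loss displayed in [7] omits the perturbations $\xi_i$. They are needed for the posterior law on which the analysis of [7] rests (see [10, 15]), so we include them.

## 4 Theoretical Results

### 4.1 Infinite-width NNs

**Theorem 1 (Infinite width).** *With probability at least $1-\delta$, both algorithms satisfy*
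$$R_T\le C\lambda^{4d+3}\big(\sigma\sqrt T+B\big).\tag{3}$$

The proof is in Appendix A. Compared with [7, Theorem 1], the exponent of $T$ falls from $1-1/(2d)$ to $1/2$, and the batch cost falls from $B^d$ to $B$. No initialization stage or assumed bound on $|f|$ is needed.

### 4.2 Finite-width NNs

The analysis of [7] uses an entrywise bound on $E=\widetilde\Theta-\Theta$. We also control the increments of $E$ (proof in Appendix B).

**Proposition 1.** *Let $\delta'\in(0,1)$ and $e_m=C\log^C(2m|\mathcal X|/\delta')/\sqrt m$, and suppose $e_m\le1$. With probability at least $1-\delta'$, all $x,x',z\in\bar{\mathcal X}$ satisfy*
$$|E(x,z)|\le e_m,\qquad|E(x,z)-E(x',z)|\le e_m\big(\sqrt{|x-x'|}+m^{-1/2}\big).$$
*The first bound also holds for the last-layer error $\langle g^L(x),g^L(z)\rangle-\cos\alpha_L$.*

**Theorem 2 (Finite width, STO-BNTS-Linear).** *There is a factor $\Lambda=C\lambda^C$ such that each of the following holds with probability at least $1-\delta$.*

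*(a) If $m\ge\Lambda\,(T/\sigma^2+B^2/\sigma^4)$, then STO-BNTS-Linear satisfies (3).*

*(b) For any $m\ge1$, let $\hat\sigma^2=\max\{\sigma^2,\,2\Lambda T/m,\,B^2/T\}$. Add independent $\mathcal N(0,\hat\sigma^2-\sigma^2)$ noise to each observation on arrival, and run STO-BNTS-Linear with $\hat\sigma$ in place of $\sigma$. Then*
$$R_T\le C\lambda^{4d+3}\Big(\sigma\sqrt T+B+T\sqrt{\Lambda/m}\Big).$$

The proof is in Appendix C. The next theorem, proved in Appendix D, treats the case left open in the conclusion of [7].

**Theorem 3 (Finite width, STO-BNTS).** *There is a constant $C_\sigma$, depending on $d$, $L$ and $\sigma$, such that for $m\ge C_\sigma\lambda^CT^{10}$, STO-BNTS satisfies (3) with probability at least $1-\delta$.*

### 4.3 Lower Bounds

**Theorem 4.** *(a) Let $\sigma^2\le T$ and $\mathrm{fb}[t]=0$ for $t\le B$. There is a domain of size $\widetilde O(T/\sigma^2)$ on which every algorithm has*
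$$\mathbb ER_T\ge c\,\sigma\sqrt T\,\log^{-(d+1)/2}(2T/\sigma^2)+cB.$$

*(b) For $m\ge C$, there is an ordered domain of size $\widetilde O(m)$ with the following property. Suppose each $x_t$ is the first maximizer of $\langle\nabla_\theta F(\cdot\,;\theta_t'),\theta_t\rangle$, where $\theta_t'\sim\mathrm{init}$ is independent of $f$ and $\theta_t$ is arbitrary. Then*
$$\mathbb ER_T\ge c\,T\,m^{-1/2}\log^{-d/2}m.$$

The proof is in Appendix E. In part (b), $\theta_t$ may even depend on $f$.

### 4.4 Discussion

Taking $\delta=T^{-2}$ turns Theorem 2(b) into a bound in expectation. For $\sigma^2\le T$, Theorems 2 and 4 therefore determine the best worst-case regret of the methods in Theorem 4(b), over domains of polynomial size:
$$\widetilde\Theta\big(\sigma\sqrt T+B+T/\sqrt m\big).$$
In particular, for fixed $\sigma$ and $B\le\sqrt T$, width of order $T$ is necessary and sufficient for regret of order $\sqrt T$, up to logarithms.

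These are statements for fixed $d$ and $L$, since the logarithmic factors grow with them. We do not claim that the exponent in Theorem 3 is tight. That theorem takes $\theta_t$ to be an exact minimizer, as the pseudocode of [7] specifies, and does not analyze the optimizer.

## 5 Related Works

Regret $\widetilde O(\sqrt T)$ under a GP prior is known in one dimension for smooth processes [16] and for Brownian motion [21]. In general dimension, Iwazaki [11] and Takeno and Iwazaki [18] obtain it for sequential GP-UCB and GP-TS, with squared exponential kernels or Matérn kernels of smoothness $\nu>2$. The NTK has the roughness of $\nu=1/2$ [3]. For objectives in an RKHS, Takeno and Iwazaki [19] remove the initialization stage of batch TS at an additive cost, which is superlinear in $B$ for Matérn kernels. All of these works use the exact kernel. Oliveira [14] analyzes approximate TS with nonlinear parametric models for a fixed objective, through the information gain.

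Concentration of the deep ReLU NTK is studied in [2, 4, 20], and concentration in Hölder norms for smooth activations in [22]. Appendix B uses the Gaussian conditioning of [2], and tracks angles through the layers as in [4].

Several other ideas are borrowed. Counting near-optimal points follows [13] and, for Brownian motion, [8]. Lemma 4 adapts the saturated-arm argument of [1, 6]. The random shift in Theorem 4(a) follows [16, 21]. Theorem 4(b) uses the observation of [9] that a random ReLU network has $O(m)$ breakpoints along a segment.

## 6 Conclusion

Under the NTK prior, we have determined the regret of linearized batch neural TS as a joint function of horizon, batch size and width, up to logarithmic factors. The optimal width for the nonlinear algorithm remains open, as does the need for added noise in Theorem 2(b).

## Appendix A. Proof of Theorem 1

Call an event *likely* if it fails with probability at most $Ce^{-\lambda}$. Each upper bound uses at most $C\lambda T^2|\mathcal X|^2$ likely events. We choose $C_0$ so that together they fail with probability at most $\delta/4$, and so that $\beta_T\le\lambda$. Another $\delta/4$ is reserved for Proposition 1.

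Given the available data, $f(x)\sim\mathcal N(\mu_t(x),\sigma_t^2(x))$. Since $\sum_t|\mathcal X|e^{-\beta_t/2}\le\delta/2$, with probability at least $1-\delta/2$,
$$|f(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\sigma_t(x)\quad\text{for all }t,x.\tag{4}$$
We work on the intersection of all these events. Put
$$\epsilon_0=\sigma/\sqrt T,\qquad c_T=3\lambda^{3/2},\qquad\Delta_{\max}=2\sqrt{2(L+1)\lambda}.$$
For each $x$, the event $|f(x)|\le\Delta_{\max}/2$ is likely. This gives (3) for any algorithm if $\epsilon_0>1$, so assume $\epsilon_0\le1$. A *level* is a number $2^k\epsilon_0\le\Delta_{\max}$ with integer $k\ge0$. There are at most $C\lambda$ levels.

For $n=\mathrm{fb}[t]$, a test point $x_0$ and $v=(v_0,\dots,v_n)$, define
$$Q(v)=\sum_{i,j=0}^nv_iv_j\Theta(x_i,x_j)+\sigma^2\sum_{i=1}^nv_i^2,\qquad\|v\|_*=\sum_{i=0}^n|v_i||x_i|.$$
Then
$$\sigma_t^2(x_0)=\min_{v_0=1}Q(v)=Q(1,-w),\qquad\|v\|_*\le3\sqrt{Q(v)}/\epsilon_0.\tag{5}$$
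The identity follows by completing the square. For the inequality, Cauchy–Schwarz gives $\sum_{i\ge1}|v_i|\le\sqrt{Q(v)}/\epsilon_0$. The triangle inequality in the RKHS gives $|v_0||x_0|\le\sqrt{Q(v)}+\sum_{i\ge1}|v_i|$.

Let $\mathcal H$ be the RKHS of $\Theta$ on the unit sphere $\mathbb S$.

**Lemma 1.** *(i) The map $\varphi$ is smooth on $[0,\pi]$ and satisfies $c\alpha\le\varphi(\alpha)\le C\alpha$. Moreover, $\mathrm{Var}(f(u)-f(u'))\le C|u-u'|$ on $\mathbb S$.*

*(ii) For smooth $g:\mathbb R^d\to\mathbb R$ and $0<r\le1$,*
$$\|g\|_{\mathcal H}^2\le Cr^{-d}\int_{\mathbb S}\max_{0\le k\le2d}r^{2k}|\nabla^kg|^2.$$

*Proof.* (i) We have $2\sin^2(\varphi(\alpha)/2)=\int_0^\alpha(1-s/\pi)\sin s\,ds$, which is $\alpha^2$ times a positive analytic function. Since $\varphi\le\pi/2$, the claims about $\varphi$ follow. By (1), $\Theta$ is then Lipschitz in $\alpha_0$, which gives the variance bound.

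(ii) We first check that the eigenvalue of $\Theta$ on spherical harmonics of degree $j$ is at least $c(1+j)^{-d}$; compare [3, Corollary 3]. With $s=\cos\alpha_0$, write
$$1-\alpha_0/\pi=\kappa_0(s)=\tfrac12+\tfrac1\pi\arcsin s,\qquad\cos\alpha_1=\kappa_1(s)=\tfrac1\pi+\int_0^s\kappa_0.$$
Both have nonnegative Maclaurin coefficients, and hence so does every term of (1). As $L\ge2$, the term $l=0$ dominates $c\,s(1+s)\kappa_0(s)$ coefficientwise. So the coefficient of $s^k$ in $\Theta$ is at least $ck^{-3/2}$ for all $k\ge1$.

By the Funk–Hecke formula, when $k-j$ is even and nonnegative, the kernel $s^k$ has degree-$j$ eigenvalue
$$2^{-k}\binom k{(k-j)/2}\frac{\Gamma(d/2)\,\Gamma((k+j)/2+1)}{\Gamma((k+j+d)/2)}.$$
This is at least $c(1+j)^{1-d}$ when $(1+j)^2\le k\le2(1+j)^2$. Summing over these $k$ proves the eigenvalue bound.

Finally, $(1+j)^d\le r^{-d}+r^{3d}(1+j)^{4d}$. With $\nabla_{\mathbb S}^2$ the spherical Laplacian, this yields
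$$\|g\|_{\mathcal H}^2\le Cr^{-d}\|g\|_{L^2}^2+Cr^{3d}\|(1-\nabla^2_{\mathbb S})^dg\|_{L^2}^2,$$
which implies (ii). ∎

Next, define the set of near-optimal directions
$$A(r)=\{\bar x:\ x\in\mathcal X,\ \Delta(x)\le\sqrt r\,|x|\}.$$

**Lemma 2.** *For any $r>0$ and any $\lambda\ge\max\{1,\log|\mathcal X|\}$, with probability at least $1-Ce^{-\lambda}$, the set $A(r)$ is covered by $C\lambda^d$ balls of radius $r$.*

*Proof.* Let $\eta=1/(3\sqrt\lambda)$. For a small constant $c_1$, define $s$ and $\rho$ by $s=c_1\sqrt\rho=\sqrt r/\eta$, so that $\rho=C\lambda r$. If $\rho>1$, then $C\lambda^{d-1}$ balls cover all of $\mathbb S$.

Otherwise, take a maximal $\rho$-separated set $\{u_j\}\subset\mathbb S$, and partition $\mathbb S$ into cells $S_j$ within distance $\rho$ of $u_j$. Color the cells with $C$ colors so that centers of one color are more than $4\rho$ apart. Each cell is covered by $C\lambda^{d-1}$ balls of radius $r$. It therefore suffices to show that $A(r)$ meets at most $8\lambda$ cells of a given color. Let $j$ range over the cells of that color that meet $\bar{\mathcal X}$. We may assume there are more than $\lambda$ of them.

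Let $\psi_j(u)=\psi((u-u_j)/\rho)$, where $\psi$ is smooth, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. The supports are disjoint, so for small $c_1$, Lemma 1(ii) gives $\|s\sum_ja_j\psi_j\|_{\mathcal H}\le|a|$ for all $a$. By duality, $\Theta-s^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite on $\mathbb S$. We can thus realize $f$ as
$$f(x)=|x|\Big(f_0(\bar x)+s\sum\nolimits_jY_j\psi_j(\bar x)\Big),$$
with $Y_j$ independent standard Gaussians that are independent of $f_0$.

Condition on $f_0$. The maximum of $f$ over cell $j$ is $M_j(Y_j)$, where
$$M_j(y)=\max_{x\in\mathcal X:\,\bar x\in S_j}|x|\,(f_0(\bar x)+sy)$$
is an increasing homeomorphism of $\mathbb R$. Choose $\tau$ so that the numbers $q_j=M_j^{-1}(\tau)$ satisfy $\sum_j\mathbb P(Y_j\ge q_j)=\lambda$. By independence, $f(x^*)\ge\tau$ with probability at least $1-e^{-\lambda}$.

On this event, if $S_j$ meets $A(r)$, then $M_j(Y_j+\eta)\ge f(x^*)\ge\tau$, so $Y_j\ge q_j-\eta$. For $y\le1/\eta$, the Gaussian density at $y-\eta$ is at most $e$ times that at $y$. Hence
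$$\sum_j\mathbb P(Y_j\ge q_j-\eta)\le e\lambda+|\mathcal X|\,\mathbb P(Y_1\ge1/\eta-\eta)\le4\lambda.$$
By Chernoff's bound, more than $8\lambda$ of these independent events occur with probability at most $e^{4(e-1)\lambda-8\lambda}\le e^{-\lambda}$. ∎

Let $r_j=2^{-j}$, and let $J\le C\lambda$ be the least integer with $r_J\le\epsilon_0^2$. We apply Lemma 2 at $r_0,\dots,r_J$. By monotonicity, its conclusion then holds for all $r\ge\epsilon_0^2$, with a larger constant.

For a level $\epsilon$, call $x$ *resolved* at step $t$ if $4c_T\sigma_t(x)\le\max\{\Delta(x),\epsilon\}$.

**Lemma 3.** *For every level $\epsilon$, at most $C\lambda^{4d+2}(\sigma^2/\epsilon^2+B)$ steps query an unresolved point.*

*Proof.* An unresolved $x$ satisfies $\epsilon_0\le\max\{\Delta(x),\epsilon\}\le4c_T\sqrt{L+1}\,|x|$. Group such points by the dyadic ranges
$$\max\{\Delta(x),\epsilon\}\in[D,2D),\qquad|x|\in[\rho,2\rho),$$
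where $D\ge\epsilon$. There are at most $C\lambda^2$ groups. The directions in a group lie in $A(r)$ with $r=4D^2/\rho^2\ge\epsilon_0^2$. So the group splits into $C\lambda^dc_T^{2d-2}$ classes whose directions have diameter at most $c_2r/c_T^2$, for a small constant $c_2$.

Suppose $N$ queries $x_i$ in the class of $x$ have been observed. In (5), take $x_0=x$, put $v_i=-|x|/(N|x_i|)$ on these queries, and put zero on the others. By Lemma 1(i),
$$\sigma_t^2(x)\le C\rho^2\frac{c_2r}{c_T^2}+\frac{4\sigma^2}N\le\frac{D^2}{32c_T^2}+\frac{4\sigma^2}N.$$
For $N=\lceil128c_T^2\sigma^2/\epsilon^2\rceil$, the point $x$ is therefore resolved. Fewer than $B$ queries are ever pending, so each class receives at most $N+B$ unresolved queries. Multiplying by the number of classes proves the lemma. ∎

The next lemma is stated so that it also applies at finite width. Let $\mathcal G_t$ be generated by $f$, all observation noise, and the algorithm's randomness up to step $t$. Suppose we are given $\mathcal G_t$-measurable variables $Z_t(x)$, each standard Gaussian conditionally on $\mathcal G_{t-1}$. The events $|Z_t(x)|\le\sqrt{2\lambda}$ are likely. Call step $t$ *accurate* if
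$$|f_t(x)-\mu_t(x)-\beta_t\sigma_t(x)Z_t(x)|\le\sigma_t(x)/2\quad\text{for all }x\in\mathcal X.\tag{6}$$

**Lemma 4.** *On one further likely event per level, the following holds for all $n\le T$. If steps $1,\dots,n$ are accurate, then every level $\epsilon$ satisfies*
$$\#\{t\le n:\Delta(x_t)>\epsilon\}\le\Lambda_1(\sigma^2/\epsilon^2+B),\qquad\Lambda_1=C\lambda^{4d+2}.\tag{7}$$

*Proof.* Let $I_t$ indicate that no resolved point has gap at most $\epsilon/4$. It is $\mathcal G_{t-1}$-measurable. Let $O_t$ indicate $Z_t(x^*)\ge1$, an event of conditional probability $p>0.15$. Since $\mathbb E[e^{-O_t}\mid\mathcal G_{t-1}]\le e^{-p/2}$, the process $\exp\sum_{t\le n}I_t(p/2-O_t)$ is a supermartingale. By Ville's inequality, it is likely that
$$\sum_{t\le n}I_t\le\frac2p\Big(\lambda+\sum_{t\le n}I_tO_t\Big)\quad\text{for all }n.\tag{8}$$

Consider an accurate step. By (4) and (6), $|f_t-f|\le c_T\sigma_t$ on $\mathcal X$.

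If $I_t=0$, some resolved point has acquisition value at least $f(x^*)-\epsilon/2$. Every resolved point with gap above $\epsilon$ has acquisition value below $f(x^*)-3\epsilon/4$. So $\Delta(x_t)>\epsilon$ forces $x_t$ to be unresolved.

If $I_t=O_t=1$, then $f_t(x_t)\ge f_t(x^*)\ge f(x^*)$, because $\beta_t\ge2$ implies $\beta_t-\frac12\ge\sqrt{\beta_t}$. Thus $\Delta(x_t)\le c_T\sigma_t(x_t)$. If $x_t$ were resolved, this would give $\Delta(x_t)\le\epsilon/4$, contradicting $I_t=1$. So $x_t$ is again unresolved.

Let $U$ be the number of unresolved queries. By (8), the left side of (7) is at most $U+(2/p)(\lambda+U)$. Lemma 3 completes the proof. ∎

If all $T$ steps are accurate, summing (7) over the levels gives
$$R_T\le T\epsilon_0+\sum_\epsilon2\epsilon\,\Lambda_1(\sigma^2/\epsilon^2+B)\le C\Lambda_1\big(\sigma\sqrt T+B\Delta_{\max}\big),$$
which implies (3). At infinite width, every step is accurate with $Z_t=(f_t-\mu_t)/(\beta_t\sigma_t)$. This proves Theorem 1. ∎

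## Appendix B. Proof of Proposition 1

Fix unit vectors $x,x',z$, and put $\ell=|x-x'|$ and $\omega=\sqrt\ell+m^{-1/2}$. Here $\lesssim$ hides a factor $C\log^C(2m|\mathcal X|/\delta')$. We use a bounded number of concentration inequalities, each with failure probability $\delta'/(C|\mathcal X|^3)$, so a union bound over triples finishes the proof. Since $e_m\le1$ and its constant is large, we may assume that quantities $\lesssim m^{-1/2}$ are at most $1/2$.

For a function $P$ of $y\in\{x,x'\}$, write $\partial P=P(x)-P(x')$. Write $P\simeq P'$ if
$$|P|\lesssim1,\quad|\partial P|\lesssim\omega,\quad|P-P'|\lesssim m^{-1/2},\quad|\partial(P-P')|\lesssim m^{-1/2}\omega.$$
This relation is symmetric and transitive, and the product rule shows that sums and products preserve it. So does composition with a $C^2$ function $\chi$ on a compact interval, since
$$\chi(P)-\chi(P')=(P-P')\int_0^1\chi'\big(P'+s(P-P')\big)\,ds.$$
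We must show that $\widetilde\Theta(\cdot,z)\simeq\Theta(\cdot,z)$.

**Forward pass.** Let $\hat\alpha_l(y,y')$ be the angle between $g^l(y)$ and $g^l(y')$. We claim that
$$\hat\alpha_l(\cdot,z)\simeq\alpha_l(\cdot,z),\qquad|g^l(\cdot)|\simeq1\simeq|g^l(z)|,\qquad\hat\alpha_l(x,x')\le C\ell.\tag{9}$$
This is clear for $l=0$. For the inductive step, condition on the layers below $l$. For $y\in\{x,x',z\}$, put
$$p_y=\frac{g^{l-1}(y)}{|g^{l-1}(y)|},\qquad q_y=\sqrt{2/m}\,\mathrm{ReLU}(W^lp_y),\qquad\nu_y=|q_y|.$$
Then $\mathbb E\langle q_y,q_{y'}\rangle=\cos\varphi(\hat\alpha_{l-1}(y,y'))$.

Let each of $q,q'$ be one of the $q_y$ or a difference of two of them, and let $p,p'$ be the corresponding expressions in the $p_y$. Since ReLU is $1$-Lipschitz, Bernstein's inequality gives
$$|\langle q,q'\rangle-\mathbb E\langle q,q'\rangle|\lesssim m^{-1/2}|p||p'|.\tag{10}$$
In particular, $|\nu_y-1|\lesssim m^{-1/2}$. Also, $\nu_y^2-\nu_{y'}^2=\langle q_y-q_{y'},q_y+q_{y'}\rangle$ has mean zero, so $|\nu_y-\nu_{y'}|\lesssim m^{-1/2}|p_y-p_{y'}|$. This proves the claim about norms in (9).

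For the angles, compare the chords
$$\hat s(y)=|q_y/\nu_y-q_z/\nu_z|,\qquad s(y)=2\sin\big(\varphi(\hat\alpha_{l-1}(y,z))/2\big).$$
By Lemma 1(i), $s(y)$ is within constant factors of $|p_y-p_z|$. We have the identity
$$\hat s^2-s^2=\big(|q_y-q_z|^2-s^2\big)-(\nu_y-\nu_z)^2-(\nu_y\nu_z-1)\hat s^2.\tag{11}$$
With (10), it gives $|\hat s-s|\lesssim m^{-1/2}s$. The same estimate for the pair $(x,x')$ gives $\hat\alpha_l(x,x')\le C\ell$. By the triangle inequality, $|\partial\hat s|+|\partial s|\le C\ell$.

Assume without loss of generality that $R:=s(x)\ge s(x')$. Note that
$$\partial|q_y-q_z|^2=\langle q_x-q_{x'},(q_x-q_z)+(q_{x'}-q_z)\rangle.$$
By (10) and the bounds on $\nu$, each of the three terms in (11) has increment $\lesssim m^{-1/2}\ell R$. On the other hand,
$$\partial(\hat s^2-s^2)=(\hat s+s)(x)\,\partial(\hat s-s)+(\hat s-s)(x')\,\partial(\hat s+s).$$
Hence $|\partial(\hat s-s)|\lesssim m^{-1/2}\ell$; the case $R=0$ is trivial. Thus $\hat s\simeq s$. Both chords lie in $[0,\sqrt2]$, where $2\arcsin(\cdot/2)$ is smooth. Therefore $\hat\alpha_l\simeq\varphi(\hat\alpha_{l-1})\simeq\alpha_l$, which proves (9). Consequently,
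$$\langle g^l(\cdot),g^l(z)\rangle\simeq\cos\alpha_l.\tag{12}$$

Let $D^l_y$ be the diagonal $0/1$ matrix of the units of layer $l$ that are active at $y$. Let $S_l$ be the set of units where $D_x^l$ and $D_{x'}^l$ differ. Given the lower layers, the units are independent, and each lies in $S_l$ with probability $\hat\alpha_{l-1}(x,x')/\pi\le C\ell$. Bernstein's inequality gives
$$|S_l|\lesssim m\omega^2,\qquad\tfrac2m\,\mathrm{tr}(D_\cdot^lD_z^l)\simeq1-\hat\alpha_{l-1}/\pi\simeq1-\alpha_{l-1}/\pi.\tag{13}$$
Indeed, the increment of the trace term involves only units of $S_l$, so it deviates from its mean by $\lesssim\sqrt{\ell/m}+1/m=m^{-1/2}\omega$.

**Backward pass.** Put $b_y^{L+1}=1$ and $b_y^l=\sqrt{2/m}\,D_y^l(W^{l+1})^\top b_y^{l+1}$. Then
$$\widetilde\Theta(y,z)=\sum_{l=0}^L\langle g^l(y),g^l(z)\rangle\,\langle b_y^{l+1},b_z^{l+1}\rangle.\tag{14}$$
For $1\le l<L$, let $\Pi_l$ be the orthogonal projection onto the span of $g^l(x),g^l(x'),g^l(z)$, and let $\Pi_L=0$. Realize the weights recursively as
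$$W^{l+1}=U^{l+1}\Pi_l+V^{l+1}(I-\Pi_l),$$
with independent standard Gaussian matrices $U^{l+1},V^{l+1}$. The forward pass at the three inputs does not involve the matrices $V$, and $b_y^{l+1}$ does not involve $V^{l+1}$.

Define $u_y=(V^{l+1})^\top b_y^{l+1}$ and $c_y^l=\Pi_l(U^{l+1}-V^{l+1})^\top b_y^{l+1}$. Then
$$b_y^l=\bar b_y+r_y,\qquad\bar b_y=\sqrt{2/m}\,D_y^lu_y,\qquad r_y=\sqrt{2/m}\,D_y^lc_y^l.$$
We prove the following by downward induction on $l$:

1. $|b_y^l|\lesssim1$ and $|\partial b^l|\lesssim\omega$.
2. $\langle b^l_\cdot,b_z^l\rangle\simeq\prod_{j=l-1}^{L-1}(1-\alpha_j/\pi)$.
3. If $l\ge2$, then $|c_y^{l-1}|\lesssim1$ and $|\partial c^{l-1}|\lesssim\omega$.

All three are trivial for $l=L+1$. Assume them for $l+1$. Given all matrices other than $V^{l+1}$, the triples $(u_{x,i},u_{x',i},u_{z,i})$, $i\le m$, are independent centered Gaussians with covariance $\langle b_y^{l+1},b_{y'}^{l+1}\rangle$. So $\|u_y\|_\infty\lesssim1$ and $\|\partial u\|_\infty\lesssim\omega$. Also $|r_y|\lesssim m^{-1/2}\le\omega$. With (13), these bounds give claim 1.

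Write $\partial(D^lc^l)=D_x^l\,\partial c^l+(\partial D^l)c_{x'}^l$. By Cauchy–Schwarz and (13), every vector $a$ satisfies
$$|\langle a,r_y\rangle|\lesssim\|a\|_\infty,\qquad|\langle a,\partial r\rangle|\lesssim\omega\|a\|_\infty.\tag{15}$$

For claim 2, note that
$$\langle b_y^l,b_z^l\rangle-\langle\bar b_y,\bar b_z\rangle=\langle b_y^l,r_z\rangle+\langle r_y,\bar b_z\rangle.$$
Claim 1 controls the first term. The bound (15) with $\|\bar b_z\|_\infty\lesssim m^{-1/2}$ controls the second. Hence $\langle b^l_\cdot,b_z^l\rangle\simeq\langle\bar b_\cdot,\bar b_z\rangle$.

The conditional mean of $\langle\bar b_y,\bar b_z\rangle$ is $\frac2m\mathrm{tr}(D_y^lD_z^l)\langle b_y^{l+1},b_z^{l+1}\rangle$, and Bernstein's inequality bounds the deviation by $\lesssim m^{-1/2}$. The increment is
$$\frac2m\sum_iD_{x,i}^lD_{z,i}^l\,(\partial u_i)\,u_{z,i}+\frac2m\sum_{i\in S_l}(\partial D_i^l)\,D_{z,i}^l\,u_{x',i}\,u_{z,i}.$$
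The first sum deviates from its mean by $\lesssim m^{-1/2}\omega$, and the second by $\lesssim\sqrt{|S_l|}/m\lesssim m^{-1/2}\omega$. Now (13) and the inductive hypothesis give claim 2.

For claim 3, take an orthonormal basis of the range of $\Pi_{l-1}$, determined by the layers below $l$. It has at most three vectors. For a basis vector $e$, the vector $a=(U^l-V^l)e$ is $\mathcal N(0,2I)$ and does not involve $V^{l+1}$. In particular, $\|a\|_\infty\lesssim1$. We have
$$\langle e,c_y^{l-1}\rangle=\langle a,\bar b_y\rangle+\langle a,r_y\rangle.$$
The last term is controlled by (15). The first is conditionally a centered Gaussian of variance $\lesssim1$, and its increment has variance
$$\frac2m\sum_ia_i^2\,\big|D_{x,i}^lb_x^{l+1}-D_{x',i}^lb_{x'}^{l+1}\big|^2\lesssim\omega^2.$$
This proves claim 3.

Substituting (12) and claim 2 into (14) gives $\widetilde\Theta(\cdot,z)\simeq\Theta(\cdot,z)$. The last-layer bound is contained in (12). ∎

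## Appendix C. Proof of Theorem 2

We keep the notation and events of Appendix A. It suffices to show that every step is accurate. Put
$$\kappa=1+B/\sigma^2,\qquad\omega(u,u')=\sqrt{|u-u'|}+\epsilon_0.$$
Call $h:\mathcal X\to\mathbb R$ *$(a,b)$-regular* if $h(x)=|x|\bar h(\bar x)$, where
$$|\bar h(u)|\le a,\qquad|\bar h(u)-\bar h(u')|\le b\,\omega(u,u')\qquad\text{for all }u,u'\in\bar{\mathcal X}.$$
The following lemma is the main step. It shows that on concentrated queries, a regular function acts like a function of small RKHS norm.

**Lemma 5.** *There is $\Lambda_2=C\lambda^C$ with the following property. If $x_1,\dots,x_n$ satisfy (7), then for all $x_0\in\mathcal X$, all $v$, and all $(a,b)$-regular $h$,*
$$\Big|\sum_{i=0}^nv_ih(x_i)\Big|\le\Lambda_2\,(b+a\sqrt\kappa)\sqrt{Q(v)}.$$

*Proof.* We approximate $h$ by an RKHS function whose error is proportional to the gap. Start from the McShane extension
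$$H(u)=\min\Big\{a,\ \min_{u'\in\bar{\mathcal X}}\big(\bar h(u')+b\sqrt{|u-u'|}\big)\Big\},\qquad u\in\mathbb R^d.$$
It satisfies $|H|\le a$, is $1/2$-Hölder with constant $b$, and is within $b\epsilon_0$ of $\bar h$ on $\bar{\mathcal X}$. Let $H_j$ be its mollification at radius $r_j=2^{-j}$. Then
$$|H_j|\le a,\qquad|H_j-H|\le b\sqrt{r_j},\qquad|\nabla^kH_j|\le Cb\,r_j^{1/2-k}\quad(1\le k\le2d).$$

For $1\le j\le J$, let $A_j=A(r_j)\cup\{\bar x_0\}$. Choose a smooth cutoff $\chi_j:\mathbb R^d\to[0,1]$ that equals $1$ within distance $r_j$ of $A_j$, vanishes beyond distance $2r_j$, and satisfies $|\nabla^k\chi_j|\le Cr_j^{-k}$. The sets $A_j$ decrease, so $\chi_{j+1}\le\chi_j$. With $\chi_0=1$ and $\chi_{J+1}=0$, set
$$g=H_0+\sum_{j=1}^J\chi_j(H_j-H_{j-1})=\sum_{j=0}^J(\chi_j-\chi_{j+1})H_j.$$

By Lemma 2, the support of $\chi_j$ meets $\mathbb S$ in a set of measure at most $C\lambda^dr_j^{d-1}$. Lemma 1(ii) then gives
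$$\|\chi_j(H_j-H_{j-1})\|_{\mathcal H}^2\le Cr_j^{-d}\cdot b^2r_j\cdot\lambda^dr_j^{d-1}=Cb^2\lambda^d.$$
Hence $\|g\|_{\mathcal H}\le C(a+b\lambda^{d/2+1})$.

The second formula for $g$ is a convex combination. So $|g|\le a$ and $|g-H|\le b$ everywhere, and $|g-H|\le b\sqrt{r_j}$ on $A_j$. For $x\in\mathcal X$, take the largest $j\in\{1,\dots,J\}$ with $\Delta(x)\le\sqrt{r_j}|x|$, or $j=0$ if there is none. Either $j=J$ and $\sqrt{r_j}\le\epsilon_0$, or $\sqrt{r_j}|x|\le\sqrt2\Delta(x)$. Therefore
$$\big|h(x)-|x|g(\bar x)\big|\le2b\epsilon_0|x|+2\min\{a,b\Delta(x)\}.$$
At $x_0$ the last term can be dropped, because $\bar x_0$ lies in every $A_j$.

The reproducing property, (5) and Cauchy–Schwarz now give
$$\Big|\sum_{i=0}^nv_ih(x_i)\Big|\le\Big(\|g\|_{\mathcal H}+6b+\frac2\sigma\Big[\sum_{i=1}^n\min\{a,b\Delta(x_i)\}^2\Big]^{1/2}\Big)\sqrt{Q(v)}.$$
By (7), the sum in square brackets is at most
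$$Tb^2\epsilon_0^2+\sum_\epsilon\min\{a,2b\epsilon\}^2\,\Lambda_1(\sigma^2/\epsilon^2+B)\le C\lambda\Lambda_1(b^2\sigma^2+a^2B).$$
This proves the lemma. ∎

The posterior mean also depends on the adaptively collected observations, which the next lemma controls. Let $\mathcal F_n$ be generated by $y_{1:n}$ and the algorithm's randomness at *all* steps.

**Lemma 6.** *Let $h:\mathcal X\to\mathbb R$ be $\mathcal F_0$-measurable, write $h_n=(h(x_i))_{i\le n}$, and fix $V>0$. With probability at least $1-2e^{-\lambda}$, for all $n\le T$,*
$$h_n^\top(K_n+\sigma^2I)^{-1}h_n\le V\quad\Longrightarrow\quad\big|h_n^\top(K_n+\sigma^2I)^{-1}y_{1:n}\big|\le\sqrt{2\lambda V}.$$

*Proof.* Let $K_n+\sigma^2I=P_nP_n^\top$ be the Cholesky factorization; the factors are nested in $n$. The $i$th entry $z_i$ of $P_n^{-1}y_{1:n}$ is the standardized innovation of $y_i$, so it is standard Gaussian given $\mathcal F_{i-1}$. The $i$th entry $a_i$ of $P_n^{-1}h_n$ is $\mathcal F_{i-1}$-measurable.

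The two forms in the statement equal $\sum_{i\le n}a_i^2$ and $\sum_{i\le n}a_iz_i$. Apply Ville's inequality to the martingales $\exp\sum_{i\le n}(sa_iz_i-s^2a_i^2/2)$ with $s=\pm\sqrt{2\lambda/V}$. ∎

**Proof of part (a).** Let $E_t$ be the kernel error at step $t$; it is $\mathcal F_0$-measurable. Apply Proposition 1 to each $E_t$ with $\delta'=\delta/(4T)$.

The width condition gives $m\ge c\Lambda(\epsilon_0^{-1}+\kappa)^2$, and $\log(\epsilon_0^{-1}+\kappa)\le C\lambda$. So for $\Lambda=C\lambda^C$ large enough, we have $m^{-1/2}\le\epsilon_0$ and
$$\eta:=3\sqrt{2\lambda}\,\Lambda_2^2\,e_m\,(\epsilon_0^{-1}+\kappa)\le\frac1{4c_T}.\tag{16}$$
In particular, $E_t(u,\cdot)$ is $(e_m,e_m)$-regular for every $u\in\bar{\mathcal X}$.

For every $t$ and all $u,u'\in\bar{\mathcal X}$, we include the likely events of Lemma 6 for two functions:

- $E_t(u,\cdot)$, with $V=(2\Lambda_2e_m\sqrt\kappa)^2$;
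- $E_t(u,\cdot)-E_t(u',\cdot)$, with $V=(e_m\,\omega(u,u')/\epsilon_0)^2$.

Let $Z_t=(f_t-\widetilde\mu_t)/(\beta_t\widetilde\sigma_t)$, using an auxiliary standard Gaussian wherever $\widetilde\sigma_t=0$. By Section 3, these variables meet the requirements of Lemma 4.

All events are now fixed, and the rest of the argument is a deterministic induction. Suppose the steps before $t$ are accurate. Then (7) holds for $n=\mathrm{fb}[t]$, so Lemma 5 applies. Fix $x_0\in\mathcal X$.

*Variance.* For any $v$, let $h=\sum_{j=0}^nv_jE_t(\cdot,x_j)$. Lemma 5 applied to each $E_t(u,\cdot)$ bounds $\bar h$, while Proposition 1 and (5) bound its increments. Thus $h$ is $(a,b)$-regular with
$$a=2\Lambda_2e_m\sqrt{\kappa\,Q(v)},\qquad b=3e_m\sqrt{Q(v)}/\epsilon_0.$$
A second application of Lemma 5 gives
$$|\widetilde Q(v)-Q(v)|=\Big|\sum_iv_ih(x_i)\Big|\le\eta\,Q(v).\tag{17}$$
Minimizing over $v$ with $v_0=1$ yields $|\widetilde\sigma_t(x_0)-\sigma_t(x_0)|\le\eta\,\sigma_t(x_0)$.

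*Mean.* Let $q=(K_n+\sigma^2I)^{-1}y_{1:n}$ and $h=\sum_{j=1}^nq_jE_t(\cdot,x_j)$. The hypothesis of Lemma 6 holds for the first function above by Lemma 5 and the identity
$$z^\top(K_n+\sigma^2I)^{-1}z=\sup_{v\ne0,\ v_0=0}\frac{(\sum_{i\ge1}v_iz_i)^2}{Q(v)}.$$
It holds for the second because $(K_n+\sigma^2I)^{-1}\preceq\sigma^{-2}I$ and $n\le T$. Hence $h$ is $(a,b)$-regular with
$$a=2\sqrt{2\lambda}\,\Lambda_2e_m\sqrt\kappa,\qquad b=\sqrt{2\lambda}\,e_m/\epsilon_0.$$

Since $y_{1:n}=(\widetilde K_n+\sigma^2I)q-h_n$, we have the exact identity
$$\widetilde\mu_t(x_0)-\mu_t(x_0)=h(x_0)-\widetilde w^\top h_n.$$
Apply Lemma 5 with $v=(1,-\widetilde w)$. For this $v$ we have $\widetilde Q(v)=\widetilde\sigma_t^2(x_0)$, so (17) gives
$$|\widetilde\mu_t(x_0)-\mu_t(x_0)|\le\eta\sqrt{Q(v)}\le2\eta\,\sigma_t(x_0).$$

The left side of (6) at $x_0$ is therefore at most $(2+\beta_t\sqrt{2\lambda})\,\eta\,\sigma_t(x_0)$, which is at most $\sigma_t(x_0)/2$ by (16). Step $t$ is accurate, and (3) follows as in Appendix A.

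**Proof of part (b).** The modified observations have noise variance $\hat\sigma^2$, and
$$B^2/\hat\sigma^4\le T/\hat\sigma^2\le m/(2\Lambda).$$
Replacing $\sigma$ by $\hat\sigma$ does not increase $\lambda$ or $\Lambda$, so part (a) applies. Finally, $\hat\sigma\sqrt T\le\sigma\sqrt T+B+T\sqrt{2\Lambda/m}$. ∎

## Appendix D. Proof of Theorem 3

We use Lemma 4.1 of Cao and Gu [5]. Their weights are $\sqrt{2/m}\,W^l$ for $l\le L$, and $W^{L+1}/\sqrt m$. In our scaling, their lemma states the following. If $1\le R\le c\sqrt m\log^{-3/2}m$, then with probability at least $1-C|\mathcal X|e^{-c(mR)^{2/3}}$ over $\theta_0\sim\mathrm{init}$,
$$|F(u;\theta)-F(u;\theta_0)-\langle\nabla_\theta F(u;\theta_0),\theta-\theta_0\rangle|\le\tau:=CR^{4/3}m^{-1/6}\sqrt{\log m}\tag{18}$$
for all $u\in\bar{\mathcal X}$ and $|\theta-\theta_0|\le R$.

Again we show that each step $t$ is accurate. Here $\lesssim$ hides constants depending also on $\sigma$, and powers of $\lambda+\log m$. The empirical NTK is now taken at $\theta_0$, and Proposition 1 is applied with $\delta'=\delta/(4T)$. By homogeneity, it suffices to check (6) at a unit vector $x_0\in\bar{\mathcal X}$. Write $\sigma_t=\sigma_t(x_0)$ and $v=(1,-w)$. By (5),
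$$1\le\|v\|_*\lesssim\sqrt T\,\sigma_t.\tag{19}$$

**The Gaussian variable.** Split $\widetilde\Theta=\widetilde\Theta_1+\widetilde\Theta_2$, where $\widetilde\Theta_1(x,z)=\langle g^L(x),g^L(z)\rangle$, and split $\Theta$ in the same way. Let $G_0=G(\cdot\,;\theta_0)$. Given $\mathcal G_{t-1}$, reveal the hidden layers of $\theta_0$, then its last layer, then $\theta_0'$, then $\xi$. This shows that
$$\sum_{i=0}^nv_iG_0(x_i)+w^\top\xi=(v^\top\widetilde\Theta_1v)^{1/2}Y_1+(v^\top\widetilde\Theta_2v)^{1/2}Y_2+\sigma|w|Y_3,\tag{20}$$
where each $Y_k$ is standard Gaussian given everything revealed before it. If a coefficient vanishes, we use an auxiliary Gaussian. In particular, the $Y_k$ are independent given $\mathcal G_{t-1}$.

Define $\sigma_tZ_t(x_0)$ as the right side of (20) with the tildes removed. Since $Q(v)=\sigma_t^2$, the variable $Z_t(x_0)$ is standard Gaussian given $\mathcal G_{t-1}$. On the likely events $|Y_k|\le\sqrt{2\lambda}$, Proposition 1 shows that removing the tildes changes (20) by
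$$\lesssim\sqrt{e_m}\,\|v\|_*\lesssim\sqrt{Te_m}\,\sigma_t.$$

**The linearized model.** Let $\mathcal L^{\rm lin}$ be (2) with $F$ linearized at $\theta_0$, and let $\theta^{\rm lin}$ be its minimizer. The resulting acquisition value at $x_0$ is
$$\beta_t\big(G_0(x_0)+\widetilde w^\top r\big),\qquad r_i=y_i/\beta_t+\xi_i-G_0(x_i).$$
Replacing $\widetilde w$ by $w$ turns this into $\mu_t(x_0)$ plus $\beta_t$ times (20).

Gaussian tail bounds for $f$, $G_0$, $\zeta$ and $\xi$ give $|r|\lesssim\sqrt T$ on likely events. Also,
$$\widetilde w-w=(\widetilde K_n+\sigma^2I)^{-1}\Big(\sum\nolimits_{j=0}^nv_jE(x_i,x_j)\Big)_{1\le i\le n}$$
has norm $\lesssim\sqrt T\,e_m\|v\|_*$. So the replacement costs $\lesssim T^{3/2}e_m\sigma_t$.

**The trained network.** Both losses equal $|r|^2$ at $\theta_0$. So $\theta_t$ and $\theta^{\rm lin}$ lie within a deterministic distance $R\lesssim\sqrt T$ of $\theta_0$, and (18) applies with $\tau\lesssim T^{2/3}m^{-1/6}$.

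On that ball, $|\sqrt{\mathcal L}-\sqrt{\mathcal L^{\rm lin}}|\le\sqrt T\tau$. Using this at both minimizers gives
$$\mathcal L^{\rm lin}(\theta_t)-\mathcal L^{\rm lin}(\theta^{\rm lin})\lesssim T\tau.$$
The left side is the quadratic form of $\Phi^\top\Phi+\sigma^2I$ at $\theta_t-\theta^{\rm lin}$, where $\Phi$ is the feature matrix at $\theta_0$. By Cauchy–Schwarz,
$$|\langle\nabla_\theta F(x_0;\theta_0),\theta_t-\theta^{\rm lin}\rangle|\lesssim\sqrt{T\tau}\,\widetilde\sigma_t(x_0).$$
Moreover, $\widetilde\sigma_t^2(x_0)\le\widetilde Q(v)\le\sigma_t^2+e_m\|v\|_*^2\le2\sigma_t^2$ at the assumed width. The linearization error at $x_0$ is at most $\tau$, which is $\lesssim\sqrt T\tau\sigma_t$ by (19).

Altogether, the left side of (6) is
$$\lesssim\big(\sqrt{Te_m}+T^{3/2}e_m+\sqrt T\tau+\sqrt{T\tau}\big)\sigma_t\lesssim(T^{10}/m)^{1/12}\sigma_t.$$
For $m\ge C_\sigma\lambda^CT^{10}$, this is at most $\sigma_t/2$. Every step is accurate, and (3) follows. ∎

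## Appendix E. Proof of Theorem 4

In both parts the domain has $N$ or $N+1$ points. We apply Lemma 2 with $r=1/N$ and $\lambda=2\log N$.

**Part (a).** Let $\mathcal X$ be a regular $N$-gon on a great circle, indexed by $\mathbb Z_N$. For a large constant $C_1$, take
$$N=\big\lceil C_1(T/\sigma^2)\log^{d+1}(2T/\sigma^2)\big\rceil.$$

The first $B$ queries are independent of $f$, so each has expected gap $\mathbb E\max f$. By (1), two vertices at distance at least $1$ have $\mathrm{Var}(f(u)-f(u'))\ge1$. Hence $\mathbb E\max f\ge c$ and $\mathbb ER_T\ge cB$.

Next, let $f_0$ be a draw from the prior. By Lemmas 1(i) and 2, with probability at least $1/2$ both of the following hold:

- $|f_0(i)-f_0(i-k)|^2\le C\lambda k/N$ for all $i$ and $0\le k<N$.
- The set $A$ of vertices with gap at most $N^{-1/2}$ has size at most $M=\lceil C\lambda^d\rceil$.

Let $k$ be independent of $f_0$ and uniform on $\{0,\dots,4M-1\}$. For large $C_1$, we have $4M\le N$. By rotation invariance, $f=f_0(\cdot-k)$ has the prior law.

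Fix $f_0$ with the two properties, and let $\mathbb P_k$ be the law of the run given $k$. For large $C_1$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le\frac{CT\lambda M}{N\sigma^2}\le\frac18.$$
By Pinsker's inequality, for every $t$,
$$\frac1{4M}\sum_k\mathbb P_k(x_t-k\in A)\le\frac14+\frac1{4M}\sum_k\mathbb P_0(x_t-k\in A)\le\frac12.$$
Thus $\mathbb ER_T\ge T/(4\sqrt N)$. Averaging the two lower bounds proves (a).

**Part (b).** Let $N$ be the least even integer above $C_2m\log^dm$, for a large constant $C_2$. For $m\ge C$, we have $N\le m^2$. Take the segment
$$\mathcal X=\big\{\big(\tfrac12,\tfrac i{2N},0,\dots,0\big):0\le i\le N\big\},$$
ordered by $i$. Its points have norm at least $1/2$, and their directions are $c/N$-separated.

The values of $f$ at the midpoint and the two endpoints have a nondegenerate joint law, because $\mathcal H$ contains all smooth functions. So with some probability $c_3>0$, independent of $N$, both endpoints have gap above $1$. By Lemma 2, with probability at least $c_3/2$, the set
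$$A=\{x:\Delta(x)\le\tfrac12N^{-1/2}\}$$
contains no endpoint and has at most $C\log^dm$ points. Fix such an $f$.

Call an interior point a *breakpoint* if, under $\theta_t'$, its activation pattern differs from that of one of its two neighbors. By (9), with probability at least $1-1/m$, two given neighbors have angle at most $C/N$ at every layer. Given the lower layers, a unit separates them with probability equal to that angle divided by $\pi$. So a given point is a breakpoint with probability at most $2/m+Cm/N\le Cm/N$.

Since $\theta_t'$ is independent of $f$, for large $C_2$ the set $A$ contains no breakpoint with probability at least $1/2$.

If an interior point is not a breakpoint, then $x\mapsto\nabla_\theta F(x;\theta_t')$ agrees with one linear map on that point and its two neighbors. The acquisition value there is then the average of the neighboring values, so the point cannot be the first maximizer. Hence $x_t\notin A$ with probability at least $c_3/4$, and
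$$\mathbb ER_T\ge\frac{c_3T}{8\sqrt N}\ge c\,T\,m^{-1/2}\log^{-d/2}m.\qquad∎$$
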